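# The Worst-Case Noise of Proximal-Parameter Updates in Correctly Specified Log-Concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proximal-parameter (ProPar), or implicit score-driven, update can be less accurate than the prediction it starts from. The known bound on the expected increase in squared error is the Fisher information weighted by the learning rate. This paper determines how far that bound can be lowered when the observation density is correctly specified and log-concave in its $K$ time-varying parameters. Errors and distances are measured in the penalty norm. If the weighted information is at most $J\ge e$ within distance $J^{-1/2}$ of the truth, the worst-case increase is $(K-1)(\log J+2\log\log J)$, up to an additive constant depending only on $K$. If the information is bounded only at the truth, the known bound cannot be improved for any $K\ge2$. For scalar parameters the increase is at most 2. Over exponential families in their natural parametrization, it is uniformly bounded if and only if $K\le2$.

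Keywords: Fisher information, Implicit gradient, Lower bounds, Penalized likelihood, Score-driven filters.

## 1 Introduction

A filter that reacts to noisy data sometimes moves away from the parameter it is tracking. Lange, van Os and van Dijk (2022, Lemma 3) quantify this risk for their ProPar filter, which maximizes the latest log-likelihood contribution under a quadratic penalty. For concave log densities, they show that an update raises the squared error, on average, by no more than a weighted second moment of the score. They call this term the expansive force.

Under correct specification, the expansive force is the trace of the learning-rate matrix times the Fisher information. The guarantee therefore weakens as the data become more informative. For Poisson counts with a log link it grows exponentially in the true parameter, and its mean is infinite if that parameter has Student's $t$ innovations.

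This paper asks how much of that growth is real. For correctly specified log-concave models, the answer has three parts.

1. If the weighted information is at most $J\ge e$ within distance $J^{-1/2}$ of the truth, the worst-case increase is $(K-1)(\log J+2\log\log J)+O_K(1)$ (Theorems 1 and 2). The leading term is the same when the information is bounded everywhere. For $K=1$, the increase is at most 2 for every density, prediction and learning rate.

2. Information at the truth alone, which is what the existing bound uses, permits no improvement once $K\ge2$. There are smooth models for which that bound is arbitrarily close to an equality (Proposition 1).

3. For exponential families in their natural parametrization, the threshold moves up by one dimension. The increase is at most 13 when $K=2$, but it can be of order $\log J$ when $K\ge3$ (Theorem 3).

Section 2 gives the framework and the model behind the main lower bounds. Section 3 states the results, and Section 4 draws consequences for tracking and stationarity. Section 5 concludes. Proofs are in the Appendix.

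### 1.1 Related literature

The first relevant strand concerns error bounds for implicit gradient methods. Noise terms given by the second moment of the gradient are standard in stochastic optimization (e.g., Asi and Duchi, 2019). For filters, the closest results are those of Lange et al. (2022), its revision Lange et al. (2026), and the pathwise bounds of Donker van Heel et al. (2026). These allow misspecification, and they gain a contraction factor from strong concavity when it is present. The present paper assumes correct specification but no curvature. Hansen and Tong (2026) analyze implicit updates for small learning rates, the regime opposite to ours. Livieri and Palmari (2026) study stationary moments of explicit scale filters and note the logarithmic one-step response of an implicit version.

The second strand concerns finite-sample bounds for penalized likelihood. Our scalar bound is a likelihood-ratio argument of Chernoff type; see Polzehl and Spokoiny (2006) for such a bound in one-parameter exponential families. Our multivariate upper bound averages the likelihood ratio over a prior and compares volumes. That idea is familiar from Barron and Cover (1991), Kakade and Ng (2005) and Zhang (2006); see also Brinda and Klusowski (2018). Those papers bound divergences between densities, or regret, and the usual volume argument costs a logarithm in each of the $K$ dimensions. Here only $K-1$ dimensions contribute, and we prove that all of these are needed. To our knowledge, the sharp rate, the lower bounds and Theorem 3 are new.

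## 2 Framework

### 2.1 Update and excess error

Let $p(y|\theta)$, $\theta\in\Theta\subseteq\mathbb R^K$, be probability densities with respect to a $\sigma$-finite measure $\nu$, with score $\nabla(y|\theta)$. Given a positive-definite penalty matrix $P_t$ and learning rate $H_t=P_t^{-1}$, the ProPar filter is

$$\theta_{t|t}=\operatorname*{argmax}_{\theta\in\Theta}\Big\{\log p(y_t|\theta)-\tfrac12\|\theta-\theta_{t|t-1}\|_{P_t}^2\Big\},\qquad \theta_{t+1|t}=\omega+\Phi\,\theta_{t|t}. \tag{1}$$

Until Section 4 we fix $t$ and condition on the past and on the true parameter $\theta_t^0$. The density may thus depend on regressors and lagged data.

**Assumption 1 (Log-concave model)** *$\Theta$ is open and convex. For every $y$, $\log p(y|\cdot)$ is finite, concave and continuously differentiable. The maximizer in (1) exists almost surely, which is automatic if $\Theta=\mathbb R^K$.*

**Assumption 2 (Correct specification)** *$y_t$ has density $p(\cdot|\theta_t^0)$ for some $\theta_t^0\in\Theta$.*

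Define the *excess error* and the *weighted information* by

$$X_t:=\|\theta_{t|t}-\theta_t^0\|_{P_t}^2-\|\theta_{t|t-1}-\theta_t^0\|_{P_t}^2,\qquad j(\theta):=\int\|\nabla(y|\theta)\|_{H_t}^2\,p(y|\theta)\,\nu(dy),$$

and write $X_t^+=\max(X_t,0)$. Under their Assumptions 1–7, Lemma 3 of Lange et al. (2022) bounds $\mathbb EX_t$ by $j(\theta_t^0)$ plus a non-positive term. Hence

$$\mathbb E X_t\le j(\theta_t^0). \tag{2}$$

To improve on (2), we control the information on a small ball.

**Assumption 3 (Locally bounded information)** *For a given $J\ge e$, the ball $\{\theta:\|\theta-\theta_t^0\|_{P_t}\le J^{-1/2}\}$ lies in $\Theta$, and $j(\theta)\le J$ on it.*

This holds for all large $J$ whenever $j$ is bounded near the truth. Let $N_K(J)$ be the supremum of $\mathbb EX_t$ over all models, true parameters, predictions and penalties satisfying Assumptions 1–3. Let $\bar N_K(J)\le N_K(J)$ be the supremum when, in addition, $\Theta=\mathbb R^K$ and $j\le J$ everywhere.

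The change of variables $\theta\mapsto P_t^{1/2}(\theta-\theta_t^0)$ preserves $X_t$, $j$ and the assumptions. In examples and proofs we therefore take $P_t=I_K$ and $\theta_t^0=0$. We write $a$ for the prediction, $\hat\theta$ for the update, and $X=|\hat\theta|^2-|a|^2$, where $|\cdot|$ is the Euclidean norm. Closed balls are denoted $B(x,r)$.

### 2.2 Example: A censored Gaussian location model

**Example 1 (Censoring on thin convex sets)** *Let $m$ be a probability measure on a compact set $V\subseteq B(0,R)$. For $v\in V$, let $S_v$ be a convex set containing $B(0,2\rho)$, with $\{(v,z):z\in S_v\}$ compact. For $w\in(0,1)$ put*

$$c_v(z)=w\,e^{\langle v,z\rangle}1[z\in S_v],\qquad \bar c(z)=\int c_v(z)\,m(dv),\qquad c_*(z)=(1-\bar c(z))\,1[|z|\le2\rho],$$

*and suppose $\bar c\le1$ everywhere. Draw a latent $Z\sim\mathrm N(\theta,\sigma^2I_K)$. The observation $y$ is a label $v\in V$ with probability $c_v(Z)\,m(dv)$, the symbol $*$ with probability $c_*(Z)$, and $Z$ itself otherwise.*

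Well inside $S_v$, the log likelihood of label $v$ is almost linear with slope $v$. If $S_v$ reaches the point $a+v$, the update therefore lands almost exactly there.

**Lemma 1 (Properties of the censored model)** *Example 1 satisfies Assumption 1 with $\Theta=\mathbb R^K$. Its parameter is identified, its score has mean zero, and $j\le K/\sigma^2$ everywhere. Suppose further that $B(a+v,d)\subseteq S_v$ for all $v\in V$, where $\sigma\log(1/\sigma)\le d\le\rho$. If $\sigma$ is below a threshold depending only on $K$ and $R$, then:*

*(a) Under $\theta=0$, a label in $V$ is observed with probability at least $w-\sigma$. On label $v$, $|\hat\theta-(a+v)|\le\sigma$.*

*(b) For $|\theta|\le\rho$, the information from outcomes other than $*$ satisfies*

$$j_1(\theta):=\mathbb E_\theta\big[|\nabla(y|\theta)|^2\,1[y\ne*]\big]\le(R+\sigma)^2+\sigma,$$

*and $j(\theta)\le j_1(\theta)\,(1+1/p(*|\theta))$.*

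## 3 Theory

### 3.1 Sharp size of the excess error

We begin with the upper bounds.

**Theorem 1 (Logarithmic noise bound)** *Let Assumptions 1 and 2 hold, with any prediction in $\Theta$ and any positive-definite penalty.*

*(a) If $K=1$, then $\mathbb EX_t^+\le2$.*

*(b) If $K\ge2$ and Assumption 3 holds, then*

$$\mathbb EX_t^+\le(K-1)(\log J+2\log\log J)+K(14+6\log K). \tag{3}$$

The mechanism is as follows. An excess error $X$ requires a likelihood ratio of at least $e^{X/2}$ at the update, relative to the truth. At any fixed parameter value, however, the likelihood ratio has mean one. A large excess can thus be typical only if different observations favor different directions. Each observation favors a ridge running outward from the truth, of width at least about $J^{-1/2}$. About $J^{(K-1)/2}$ such ridges fit side by side, which suggests $e^{X/2}\approx J^{(K-1)/2}$. The next result shows that this packing can be realized.

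**Theorem 2 (Matching lower bound)** *For each $K\ge1$ there is a constant $C_K$ such that, for all $J\ge e$,*

$$\big|N_K(J)-(K-1)(\log J+2\log\log J)\big|\le C_K \tag{4}$$

*and*

$$\bar N_K(J)\ge(K-1)(\log J-2\log\log J)-C_K. \tag{5}$$

*In particular, $N_K(J)/\log J$ and $\bar N_K(J)/\log J$ both tend to $K-1$ as $J\to\infty$.*

### 3.2 Limits to weakening the assumptions

Assumption 3 cannot be replaced by a bound at the true parameter alone.

**Proposition 1 (Pointwise information gives no improvement)** *Let $K\ge2$, $J>0$ and $\delta>0$. There is a correctly specified model on $\Theta=\mathbb R^K$, smooth in $\theta$ and satisfying Assumptions 1–7 of Lange et al. (2022), such that for the prediction $\theta_{t|t-1}=\theta_t^0$,*

$$J-\delta\le\mathbb EX_t\le j(\theta_t^0)\le J.$$

Correct specification cannot be dropped either, even for $K=1$. Postulate the Huber location density, whose score is $y-\theta$ clipped to $[-R,R]$. Let $y$ equal $\pm2R$ with probability $(1-\delta)/2$ each, and $0$ otherwise. The unique pseudo-true parameter is $0$. From $a=0$ the update is $y/2$, so $\mathbb EX=(1-\delta)R^2$. This equals the second moment of the score and is unbounded in $R$.

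### 3.3 Exponential families

Many applications use an exponential family in its natural parametrization, $p(y|\theta)=\exp\{\langle\theta,T(y)\rangle-\Lambda(\theta)\}$. This class is also preserved by the normalization of Section 2.1.

**Theorem 3 (Threshold between two and three parameters)** *Consider such families under Assumptions 1 and 2.*

*(a) If $K=2$, then $\mathbb EX_t^+\le13$ for every prediction and penalty.*

*(b) For every $K\ge3$ and $J\ge32$, there is such a family with $\Theta=\mathbb R^K$ and $j\le J$ everywhere for which $\mathbb EX_t\ge\frac1{60}\log J-1$ at the prediction $\theta_{t|t-1}=\theta^0_t$.*

Part (a) covers Poisson and logistic regressions with a time-varying intercept and slope, whatever the regressors and the number of observations per period. For $K=3$, the family in part (b) has finitely many outcomes, so it is a conditional logit model with three attributes and fixed offsets.

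## 4 Consequences for the filtered path

Let Assumption 1 hold with $\Theta=\mathbb R^K$. Let the function $p(y|\theta)$ and the penalty $P_t=P$ be the same in every period.

**Corollary 1 (Tracking and stationarity)** *Suppose that one of the following holds:*

- *$K=1$;*
- *$K=2$ and the model is an exponential family as in Section 3.3;*
- *$j$ is locally bounded and $\log(1+j(\theta))=o(|\theta|^2)$ as $|\theta|\to\infty$.*

*(a) Let $y_t$ have density $p(\cdot|\theta_t^0)$ given $\theta_t^0$ and the past. Let $\theta^0_{t+1}=\omega+\Phi\theta_t^0+\xi_{t+1}$, where $\xi_{t+1}$ has mean zero given all states and observations up to $t$, and $\mathbb E\|\xi_{t+1}\|_P^2\le q$. Assume $\|\Phi\|_P<1$, $\mathbb E|\theta_1^0|^2<\infty$ and a fixed initialization. Then $M_t:=\mathbb E\|\theta_{t|t}-\theta_t^0\|_P^2$ is bounded in $t$. For $K=1$,*

$$\limsup_{t\to\infty}M_t\le\frac{q+2}{1-\Phi^2}.$$

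*(b) Let the filter itself generate the data, so that $y_t$ has density $p(\cdot|\theta_{t|t-1})$ given the past. If $\Phi$ has spectral radius below one, then $(\theta_{t|t-1},y_t)$ has a stationary and ergodic version with $\mathbb E|\theta_{t|t-1}|^2<\infty$.*

Neither part requires a small learning rate. Part (a) applies to the Poisson model with finite-variance Student's $t$ state innovations, where the right-hand side of (2) has infinite mean. Part (b) provides, under correct specification, the stationarity and ergodicity that Lange et al. (2022, Section 4) assume when discussing estimation. The third condition allows information that grows exponentially in $|\theta|$.

## 5 Conclusion

For correctly specified log-concave models with locally bounded information, the noise of a ProPar update grows logarithmically in the information, with coefficient exactly $K-1$. Without correct specification, or with only pointwise information when $K\ge2$, the existing linear bound is sharp.

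The additive constants have not been optimized, so (3) improves on (2) only for large $J$. We have not determined the second-order term of $\bar N_K(J)$ or the best coefficient of $\log J$ for exponential families with $K\ge3$. Whether the growth condition in Corollary 1 is necessary also remains open.

# Appendix

## A Example 1: Proof of Lemma 1

Let $\varphi_\sigma$ be the $\mathrm N(0,\sigma^2I_K)$ density. The three kinds of outcome have densities

$$p(v|\theta)=\int c_v(z)\varphi_\sigma(z-\theta)\,dz,\qquad p(*|\theta)=\int c_*(z)\varphi_\sigma(z-\theta)\,dz,\qquad p(z|\theta)=\varphi_\sigma(z-\theta),$$

with respect to $m$, a point mass, and $(1-\bar c-c_*)\,dz$, respectively.

Each $c_v$ is log-concave. On $B(0,2\rho)$, the function $\bar c$ is a mixture of exponentials and hence convex, with $\bar c(0)=w<1$. So $c_*$ is log-concave and positive near $0$. Convolutions of log-concave functions are log-concave (Prékopa, 1973). All three densities are therefore positive, smooth and log-concave in $\theta$.

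Outside a bounded set $Z$ is always reported, which identifies $\theta$. The score equals $\mathbb E_\theta[Z-\theta\mid y]/\sigma^2$. It has mean zero, and Jensen's inequality gives $j\le K/\sigma^2$.

Let $G\sim\mathrm N(0,I_K)$ and

$$\tau:=\mathbb E\big[(1+|G|^2)\,1[|G|>\tfrac12\log(1/\sigma)]\big].$$

For small $\sigma$ we have $\tau\le\sigma^3$ and $\sigma^2R\le d/2$. Completing the square gives

$$p(v|\theta)=w\,e^{\langle v,\theta\rangle+\sigma^2|v|^2/2}\Pr(E),\qquad \nabla(v|\theta)=v+\frac{\mathbb E[G1_E]}{\sigma\Pr(E)},$$

where $E=\{\theta+\sigma^2v+\sigma G\in S_v\}$. If $B(\theta,d)\subseteq S_v$, then $E$ contains $\{|G|\le\frac12\log(1/\sigma)\}$. In that case $\Pr(E)\ge1-\tau$ and $|\mathbb E[G1_E]|=|\mathbb E[G1_{E^c}]|\le\tau$, so

$$|\nabla(v|\theta)-v|\le\frac{\tau}{\sigma(1-\tau)}\le\sigma. \tag{A.1}$$

*(a)* At $\theta=0$ we obtain $p(v|0)\ge w(1-\tau)\ge w-\sigma$ for every $v$. On label $v$, the objective in (1) is 1-strongly concave, and by (A.1) its gradient at $a+v$ has norm at most $\sigma$. Its maximizer is therefore within $\sigma$ of $a+v$.

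*(b)* If $|\theta|\le\rho$, then (A.1) applies to every label, so labels contribute at most $(R+\sigma)^2$ to $j_1$. The value $Z$ is reported only if $|Z|>2\rho$, which forces $|Z-\theta|/\sigma>\log(1/\sigma)$. These outcomes contribute at most $\tau/\sigma^2\le\sigma$.

Finally, the score has mean zero, so

$$p(*|\theta)\nabla(*|\theta)=-\mathbb E_\theta\big[\nabla(y|\theta)1[y\ne*]\big].$$

The squared norm of this vector is at most $j_1(\theta)$. Hence $*$ contributes at most $j_1(\theta)/p(*|\theta)$ to $j(\theta)$. ∎

## B Proofs

Write $\ell(\theta)=\log p(y|\theta)-\log p(y|0)$ and $L=e^\ell$. Correct specification gives $\mathbb EL(\theta)=1$ for $\theta\in\Theta$. The first-order condition is $\nabla\ell(\hat\theta)=\Delta$, where $\Delta:=\hat\theta-a$.

By concavity, the derivative of $\ell$ along the segment from $0$ to $\hat\theta$ is smallest at $\hat\theta$. For every $\eta$ on this segment, therefore,

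$$\langle\eta,\nabla\ell(\eta)\rangle\ge\langle\eta,\Delta\rangle\qquad\text{and}\qquad\ell(\eta)\ge\langle\eta,\Delta\rangle. \tag{B.1}$$

Since $X=2\langle a,\Delta\rangle+|\Delta|^2$, completing the square in the second inequality gives

$$\ell(\eta)-\tfrac12|\eta-a|^2\ge\tfrac12X-\tfrac12|\eta-\hat\theta|^2. \tag{B.2}$$

### B.1 Theorem 1: Logarithmic noise bound

*(a)* By symmetry take $a\ge0$, and let $s>a$. If $\hat\theta>s$, then $s\in\Theta$ and $\ell(s)>s(s-a)$ by (B.1). If $\hat\theta<-s$, then likewise $\ell(-s)>s(s+a)$. Markov's inequality for $L(\pm s)$ gives

$$\Pr(|\hat\theta|>s)\le e^{-s(s-a)}+e^{-s(s+a)}.$$

Insert this in $\mathbb EX^+=\int_a^\infty2s\Pr(|\hat\theta|>s)\,ds$. Substitute $s=x+a$ in the first term and extend the range of the second to $(0,\infty)$. This yields

$$\mathbb EX^+\le\int_0^\infty\big(2(x+a)+2x\big)e^{-x(x+a)}dx=2.$$

*(b)* Put $k=K-1$, $\delta=1/(1+\log J)\le\frac12$ and $\lambda=1-\delta$.

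*Step 1: Width of the likelihood near the truth.* For $|\theta|\le J^{-1/2}$, differentiate $\sqrt{p(y|s\theta)}$ in $s$ and apply the Cauchy–Schwarz inequality. This gives the standard Hellinger bound (Ibragimov and Has'minskii, 1981)

$$\mathbb E\big(1-\sqrt{L(\theta)}\big)^2\le\frac{|\theta|^2}4\int_0^1j(s\theta)\,ds\le\frac{J|\theta|^2}4.$$

Hence $\Pr(L(\theta)<\frac14)\le J|\theta|^2$.

Let $r=r(y)>0$ be the largest $s\le J^{-1/2}$ such that $L(\pm se_i)\ge\frac14$ for all coordinate vectors $e_i$. A union bound gives $\Pr(r<s)\le2KJs^2$ for $s\le J^{-1/2}$. Thus $W:=\log(1/(Jr^2))\ge0$ satisfies $\Pr(W>x)\le2Ke^{-x}$, and

$$\mathbb EW\le1+\log(2K). \tag{B.3}$$

By concavity, $\ell\ge-\log4$ on the convex hull of the points $\pm re_i$. This hull contains $B(0,r/\sqrt K)$.

*Step 2: A mixture likelihood ratio.* Define

$$Q:=\int_\Theta L(\theta)\,(2\pi\lambda)^{-K/2}\exp\Big(-\frac{|\theta-\lambda a|^2}{2\lambda}\Big)d\theta,$$

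so that $\mathbb EQ\le1$.

Suppose $X\ge1$. Then $|\hat\theta|\ge1$. Put $u=\hat\theta/|\hat\theta|$ and $\eta_s=\hat\theta-su$ for $s\in[0,1]$. Let $\xi$ range over a centered $k$-dimensional cube of side $2r/K$ in $u^\perp$, so that $|\xi|\le r/\sqrt K\le1$. The points $\theta=\lambda\eta_s+\delta\xi$ fill a box in $\Theta$ of volume $\lambda(2\delta r/K)^k$. On this box, concavity and (B.2) give

$$\begin{aligned}\ell(\theta)-\frac{|\theta-\lambda a|^2}{2\lambda}&\ge\lambda\Big[\ell(\eta_s)-\tfrac12|\eta_s-a|^2\Big]-\delta\log4-\frac{\delta^2|\xi|^2}{2\lambda}-\delta\langle\eta_s-a,\xi\rangle\\&\ge\frac{\lambda X}2-\frac32-\delta\langle\eta_s-a,\xi\rangle.\end{aligned}$$

The last term averages to zero over $\xi$. By Jensen's inequality and $\lambda^{1-K/2}\ge1$,

$$Q\ge(2\pi)^{-K/2}(2\delta r/K)^k\,e^{(\lambda X-3)/2}.$$

*Step 3: Expectations.* Take logarithms, and use $2\log Q\le Q$ and $1/\delta\le2\log J$. We obtain

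$$\lambda X^+\le k(\log J+2\log\log J)+Q+3+K\log(2\pi)+k(W+2\log K).$$

The right-hand side is at least 3, so this also holds when $X<1$.

Now take expectations, use (B.3), and multiply by $1/\lambda=1+1/\log J\le2$. Since $\log J+2\log\log J\le2\log J$, the mean $\mathbb EX^+$ exceeds $k(\log J+2\log\log J)$ by at most

$$2k+2\big[4+K\log(2\pi)+k(1+\log2+3\log K)\big]\le K(14+6\log K).\qquad∎$$

### B.2 Theorem 2: Matching lower bound

Theorem 1 gives the upper bound in (4). A Gaussian location model with large variance and $a=0$ shows that $\bar N_K(J)\ge0$. It therefore suffices to prove the lower bounds for $k=K-1\ge1$ and all large $J$. Below, $A$ is a real number that is sufficiently large in terms of $K$.

*Step 1: Construction.* Write $z=(z_1,\tilde z)\in\mathbb R\times\mathbb R^k$. Put $D=e^3(2k)^k$ and

$$\epsilon=(e^{-A}/D)^{1/k},\qquad \rho=\frac{\epsilon A}4,\qquad d=\frac\epsilon3,\qquad\sigma=\frac{\epsilon}{6A},\qquad w=1-A^{-2}.$$

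Take $a=(A-1,0)$. Let $m$ be the law of $v=(1,\tilde v)$, with $\tilde v$ uniform on the unit ball of $\mathbb R^k$, so that $R=\sqrt2$. Define the truncated cones

$$S_v=\big\{z:\ z_1\ge-1,\ \ |\tilde z-z_1\tilde v/A|\le\epsilon(A+1-z_1)\big\}.$$

On $B(0,2\rho)$, the left side of the last inequality is at most $4\rho=\epsilon A$ and the right side is at least $\epsilon A$. On the ball of radius $d$ around $a+v=(A,\tilde v)$, the left side is at most $2d$ and the right side is at least $\epsilon(1-d)\ge2d$. So $S_v$ contains both balls. Also $\log(1/\sigma)\le2A$, which gives $\sigma\log(1/\sigma)\le d\le\rho$.

*Step 2: Verification that $\bar c\le1$.* Every $z\in S_v$ satisfies $-1\le z_1\le A+1$ and

$$|\tilde z|\le|z_1|/A+\epsilon(A+2)\le2.$$

If $|z_1|\le A^{-3}$, then $\langle v,z\rangle\le A^{-2}$ whenever $z\in S_v$. Hence $\bar c(z)\le we^{1/A^2}\le1$.

For the remaining $z_1\in[-1,A+1]$, the condition $z\in S_v$ confines $\tilde v$ to a ball of radius $\epsilon A(A+1-z_1)/|z_1|$, and it implies $\langle v,z\rangle\le z_1+2$. Therefore

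$$\bar c(z)\le\frac{e^{z_1+2-A}}D\Big(\frac{A(A+1-z_1)}{|z_1|}\Big)^k.$$

For $z_1\le A/2$, this is at most $e^{2-A/2}(A^4(A+2))^k\le1$. For $z_1>A/2$, put $x=A+1-z_1\ge0$. The bound is then at most $e^{3-x}(2x)^k/D\le1$, because $x^ke^{-x}\le k^k$. Example 1 is thus well defined, and Lemma 1 applies.

*Step 3: Excess error.* By Lemma 1(a), with probability at least $1-2A^{-2}$ we have $|\hat\theta|\ge A-\sigma$. On that event,

$$X\ge(A-\sigma)^2-(A-1)^2\ge2A-2.$$

In all cases $X\ge-A^2$. Hence

$$\mathbb EX\ge2A-5. \tag{B.4}$$

*Step 4: Information.* On $B(0,2\rho)$ we have $\bar c\le we^{2\sqrt2\rho}\le1-1/(2A^2)$. For $|\theta|\le\rho$, the latent $Z$ falls in this ball with probability at least $\frac12$, so $p(*|\theta)\ge1/(4A^2)$. Lemma 1(b) then gives

$$j(\theta)\le3(1+4A^2)\le\rho^{-2}.$$

Assumption 3 therefore holds with $J=\rho^{-2}$. For this value, $k\log J=2A-2k\log A+O_K(1)$, and consequently

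$$2A=k(\log J+2\log\log J)+O_K(1).$$

The same model has $j\le\bar J:=K/\sigma^2$ everywhere. Here $k\log\bar J=2A+2k\log A+O_K(1)$, so

$$2A=k(\log\bar J-2\log\log\bar J)+O_K(1).$$

Both $J$ and $\bar J$ are continuous in $A$ and tend to infinity, so each takes every large value. Together with (B.4), this proves (4) and (5). ∎

### B.3 Proposition 1: Pointwise information gives no improvement

Choose $R>0$ and $w\in(0,1)$ with $R^2<J$ and $wR^2>J-\delta$. In Example 1, let $m$ be uniform on the sphere of radius $R$, and let $S_v$ be the closed $2\rho$-neighborhood of the segment $[0,v]$. Take $a=0$ and $d=\rho$.

We have $\bar c(z)\le we^{R|z|}\,m\{v:z\in S_v\}$. This is at most one for $|z|\le z_0:=R^{-1}\log(1/w)$, and it vanishes for $|z|>R+2\rho$. For other $z$, membership in $S_v$ forces the sine of the angle between $z$ and $v$ to be at most $2\rho/z_0$. Because $K\ge2$, the $m$-measure of such $v$ tends to zero with $\rho$, uniformly in $z$. Fix $\rho$ small enough that $\bar c\le1$.

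By rotational symmetry, $\nabla(*|0)=0$. Since $X\ge0$ when $a=0$, Lemma 1 gives, for all small $\sigma$,

$$j(0)=j_1(0)\le(R+\sigma)^2+\sigma\le J,\qquad\mathbb EX\ge(w-\sigma)(R-\sigma)^2\ge J-\delta.$$

Assumptions 1–5 of Lange et al. (2022) follow from smoothness and log-concavity on $\mathbb R^K$. Their Assumption 6 follows from identification, the zero mean of the score, and the finiteness of $\mathbb E\log p(y|0)$, which is visible from the densities in Appendix A. Their Assumption 7 is $j(0)<\infty$. Inequality (2) now gives $\mathbb EX\le j(0)$. ∎

### B.4 Theorem 3: Threshold between two and three parameters

Part (a) rests on a maximal inequality in the plane. Its proof selects a sparse family of half-planes, in the spirit of the cap coverings of Bárány and Larman (1988).

**Lemma 2 (Planar maximal inequality)** *Let $Y$ be a random vector in $\mathbb R^2$ and $U$ a set of unit vectors. Suppose that $Z_u=\langle u,Y\rangle-h(u)$, with $h(u)$ non-random, satisfies $\mathbb E[Z_ue^{Z_u}]=0$ for each $u\in U$. Then, for $x>0$,*

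$$\Pr\Big(\sup_{u\in U}Z_u>1+\sqrt2\,x\Big)\le41\,e^{-x}/x.$$

*Proof.* The event says that $Y$ lies in a union of open half-planes. A countable subfamily has the same union, so by monotone convergence we may take $U$ finite. Split $U$ into four groups, each within angle $\pi/4$ of a coordinate direction, and treat one non-empty group. After a rotation,

$$Z_u=u_1\,(Y_1-f_u(Y_2)),$$

with $u_1\in[1/\sqrt2,1]$ and $f_u$ affine. Let $f=\min_uf_u$, which is concave.

Among the lines $f_u$ that touch $f$, choose an inclusion-minimal family $f_1,\dots,f_n$ with $\min_if_i\le f+1$ on $\mathbb R$. Their slopes are distinct. Order them by decreasing slope, and pick $s_i$ with $f_i(s_i)=f(s_i)$. For $i<l$, the function $f_l-f_i$ is strictly decreasing, non-negative at $s_i$ and non-positive at $s_l$. Hence $s_i\le s_l$. We claim that

$$f_{i+2}(s_i)>f(s_i)+1\qquad\text{and}\qquad f_i(s_{i+2})>f(s_{i+2})+1. \tag{B.5}$$

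If either inequality failed, convexity of $f_{i+2}-f$ or of $f_i-f$ would give $\min(f_i,f_{i+2})\le f+1$ on $[s_i,s_{i+2}]$. Outside this interval, $\min(f_i,f_{i+2})\le f_{i+1}$. The line $f_{i+1}$ could then be removed, contradicting minimality.

Fix $s\in\mathbb R$. By (B.5) and monotonicity, $f_{i+2}(s)>f_i(s)+1$ if $s\le s_i$, and $f_i(s)>f_{i+2}(s)+1$ if $s>s_{i+2}$. Divide the indices into four classes, by parity and by whether $s_i\ge s$. Within each class, the values $f_i(s)$ are more than one apart.

Let $g(z)=ze^{-z/\sqrt2}\,1[z>0]$. Its superlevel sets are intervals, so its sum over points at least one apart is at most $\int g+\max g=2+\sqrt2/e$. Hence, for every realization of $Y$,

$$\sum_ig\big(f_i(Y_2)-Y_1\big)\le4(2+\sqrt2/e)<10.1.$$

Write $Z_i$ for the variable belonging to $f_i$. The moment condition gives

$$xe^x\Pr(Z_i>x)\le\mathbb E\big[Z_ie^{Z_i}1[Z_i>0]\big]=\mathbb E\big[|Z_i|e^{Z_i}1[Z_i<0]\big]\le\mathbb E\,g\big(f_i(Y_2)-Y_1\big).$$

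If some $Z_u$ in the group exceeds $1+\sqrt2x$, then $Y_1-f(Y_2)>1+\sqrt2x$. So $Y_1-f_i(Y_2)>\sqrt2x$ for some $i$, and then $Z_i>x$. Summing over $i$ and over the four groups proves the lemma. ∎

*Proof of (a).* Fix $z>0$ and put $s=\sqrt{|a|^2+z}$. For unit vectors $u$ with $su\in\Theta$, let

$$Z_u=\langle su,\nabla\ell(su)\rangle=\langle u,sT(y)\rangle-\langle su,\nabla\Lambda(su)\rangle.$$

The variable $e^{Z_u}$ is a constant multiple of $L(su)$, and $T(y)$ has mean $\nabla\Lambda(su)$ under the parameter $su$. Therefore $\mathbb E[Z_ue^{Z_u}]=0$.

If $X>z$, then $|\hat\theta|>s$. For $u=\hat\theta/|\hat\theta|$, (B.1) gives

$$Z_u\ge s\langle u,\hat\theta-a\rangle>s(s-|a|)\ge z/2.$$

Lemma 2 with $Y=sT(y)$ yields $\Pr(X>2+2\sqrt2x)\le41e^{-x}/x$ for every $x>0$. Using this bound for $x\ge3$,

$$\mathbb EX^+\le2+2\sqrt2\,\big(3+41e^{-3}/3\big)<13.$$

*Proof of (b).* First let $K=3$ and $a=0$. Put $n=\lfloor J^{1/5}\rfloor\ge2$, $r=(\frac12\log n)^{1/2}$ and $R=n^2r$. With $\phi_i=2\pi i/n$ for $i=1,\dots,n$, define the unit vectors

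$$u_i=\tfrac1{\sqrt2}(\cos\phi_i,\sin\phi_i,1),\qquad b_i=\tfrac1{\sqrt2}(\cos\phi_i,\sin\phi_i,-1).$$

Then $\langle u_i,b_l\rangle=-\sin^2(\pi(i-l)/n)$. This is zero for $i=l$ and at most $-4/n^2$ otherwise.

Let $T(y)=y$. Let $\nu$ give mass $1/3$ to the origin, and mass $1/(3n)$ to each of the points

$$y_i=Rb_i+ru_i,\qquad z_i=2Rb_i.$$

For every $\theta$, we have $j(\theta)\le\max|y|^2=4R^2=2n^4\log n<n^5\le J$.

Suppose $y=y_i$, and let $F(\theta)=\ell(\theta)-|\theta|^2/2$ be the objective. Keeping only the atoms $0$ and $z_i$, and using the inequality of arithmetic and geometric means,

$$e^{\Lambda(\theta)}\ge\frac13+\frac{e^{2R\langle b_i,\theta\rangle}}{3n}\ge\frac{2}{3\sqrt n}\,e^{R\langle b_i,\theta\rangle}.$$

Since $\log\sqrt n=r^2$, it follows that

$$F(\theta)\le\tfrac32r^2+\log\tfrac32-\tfrac12|\theta-ru_i|^2. \tag{B.6}$$

Now take $\theta^\circ=ru_i+(r/n^2)b_i$. Its inner products with $y_i$ and $z_i$ both equal $2r^2=\log n$. For $l\ne i$, we have $\langle\theta^\circ,Rb_l\rangle\le-3r^2$ and $\langle\theta^\circ,ru_l\rangle\le r^2$, so its inner products with $y_l$ and $z_l$ are negative. Thus $e^{\Lambda(\theta^\circ)}\le5/3$, and

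$$F(\hat\theta)\ge F(\theta^\circ)\ge\tfrac32r^2-\log\tfrac53-\frac{r^2}{2n^4}.$$

Comparison with (B.6) gives

$$|\hat\theta-ru_i|^2\le2\log\tfrac52+r^2/n^4<2,$$

and hence $X=|\hat\theta|^2\ge r^2/2-2$. The outcomes $y_1,\dots,y_n$ have total probability $1/3$, and $X\ge0$ always. Since $n\ge J^{1/5}/2$,

$$\mathbb EX\ge\tfrac1{12}\log n-\tfrac23\ge\tfrac1{60}\log J-1.$$

For $K>3$, append independent observations distributed as $\mathrm N(\gamma\theta_l,\gamma)$ for $l=4,\dots,K$. Take $\gamma>0$ small enough that $j\le J$ still holds. The update separates across the two blocks, and the added coordinates can only increase $X$. ∎

### B.5 Corollary 1: Tracking and stationarity

We return to the original coordinates. We first show that for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for any prediction and any true parameter $\theta$,

$$\mathbb E_\theta X_t^+\le\varepsilon|\theta|^2+C_\varepsilon. \tag{B.7}$$

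In the first two cases this follows from Theorems 1(a) and 3(a). In the third, with $K\ge2$, apply Theorem 1(b) with $J=e+\sup\{j(\eta):\|\eta-\theta\|_P\le1\}$.

*(a)* The prediction error at time $t+1$ is $\Phi(\theta_{t|t}-\theta_t^0)-\xi_{t+1}$, and its two terms are uncorrelated. Hence

$$M_{t+1}\le\|\Phi\|_P^2\,M_t+q+\mathbb EX_{t+1}^+.$$

The true state has bounded second moments. By (B.7), $M_1$ is finite and $\sup_t\mathbb EX_t^+<\infty$. For $K=1$ this supremum is at most 2. Iterating the recursion proves both claims.

*(b)* The predictions $\theta_t:=\theta_{t|t-1}$ form a Markov chain with $\theta_{t+1}=\omega+\Phi(\theta_t+\Delta_t)$ and $\|\Delta_t\|_P^2=X_t$. Let $\mathcal V$ be the square of a norm in which $\Phi$ is a strict contraction. Minkowski's inequality and (B.7), with $\varepsilon$ small, give

$$\mathbb E[\mathcal V(\theta_{t+1})\mid\theta_t]\le\gamma\,\mathcal V(\theta_t)+C$$

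for some $\gamma<1$ and $C<\infty$.

The update is non-expansive in the prediction (Lange et al., 2022, Lemma 1), and $\theta\mapsto p(\cdot|\theta)$ is continuous in $L^1(\nu)$ by Scheffé's lemma. The chain is therefore Feller. Its laws from a fixed starting point are tight, so the Krylov–Bogolyubov theorem gives an invariant law.

For any invariant law $\pi$ and any $M>0$, iteration and Jensen's inequality give

$$\int\min(\mathcal V,M)\,d\pi\le\int\min\Big(\gamma^n\mathcal V+\frac C{1-\gamma},\,M\Big)d\pi.$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $\int\mathcal V\,d\pi\le C/(1-\gamma)$. The invariant laws thus form a non-empty, convex, weakly compact set, which has an extreme point.

The invariant laws of the Markov chain $(\theta_t,y_t)$ are exactly the measures $\pi(d\theta)\,p(y|\theta)\,\nu(dy)$ with $\pi$ invariant for $\theta_t$. An extreme $\pi$ therefore gives an extreme, and hence ergodic, invariant law for the pair. ∎
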